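\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\sy}[1]{\langle #1\rangle}

\title{On Optimal and Near-Optimal Algorithms for\\ Leximin Stable Matchings under Ranked Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leximin optimality selects a stable matching that is fair to both sides of a market. For $n$ students and $m$ colleges with ranked valuations, Narang, Biswas and Narahari compute a leximin optimal complete stable matching in time $O(m^2n^2)$, and in time $O(mn)$ if the valuations are also isometric. We improve both bounds with deterministic algorithms in the unit-cost model. For ranked isometric valuations without binding capacities, \textbf{Sweep} finds the optimal admission cutoffs in time $O(m\min\{n,\log 2R\})$, where $R$ is the ratio of the largest value to the smallest positive one. This is $O(m\log n)$ for polynomially bounded integers. We prove a matching lower bound, even for randomized algorithms, when $n\ge 2m$ and both $m$ and $R$ exceed a constant. For general ranked valuations with arbitrary capacities, \textbf{Meld} runs in time $O(mn\log n)$. This is optimal up to the logarithm for $n\geq 2m$, and for two colleges the logarithm is necessary in the algebraic computation tree model.
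\end{abstract}

\section{Introduction}

Stable matchings of the same market can treat its participants very differently. Narang, Biswas and Narahari~\cite{NBN} proposed choosing among them by the leximin rule, applied to students and colleges together. They proved that the problem is NP-hard in general and tractable when each side shares a strict ranking of the other. This paper asks how much work the tractable case requires.

\subsubsection*{Motivating Example}
The application in~\cite{NBN} is centralized college admission, where an examination orders the students and reputation orders the colleges. Such markets are large. With $n=10^6$ students and $m=10^3$ colleges, $m^2n^2$ is $10^{18}$, whereas $mn\log_2 n$ is about $2\cdot10^{10}$. It also matters whether all $mn$ values have to be looked at, since each of them must first be estimated.

\subsubsection*{Ranked Valuations}
Under common strict rankings, a stable matching cuts the list of students into consecutive groups, one for each college. The algorithm FaSt-Gen of~\cite{NBN} finds the best cuts in time $O(m^2n^2)$. Dynamic programming is a natural alternative, but each table entry is then a list of up to $n+m$ values. We store only the differences between neighbouring entries. These differences need to be merged but never split, so they can be kept in heaps.

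\subsubsection*{Isometric Valuations}
Valuations are isometric if a student and a college always assign each other the same value. The main theorem of~\cite{NBN} solves ranked isometric instances in time $O(mn)$ with an algorithm called FaSt. We show that each optimal cut lies in a window whose position does not depend on the values and whose length is logarithmic in their range. Inside the windows, the difficulty comes from ties between competing matchings. We resolve these in constant amortized time per entry.

\subsubsection*{Contributions}
Table~\ref{tab:results} lists our running times. Throughout, we optimize over the stable matchings that leave no agent unmatched, which is no restriction when all values are positive.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Valuations}&\textbf{Capacities}&\textbf{Previous \cite{NBN}}&\textbf{This paper}\\\hline
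Ranked, isometric&not binding&$O(mn)$&$O(m\min\{n,\log 2R\})$ (Thm~\ref{thm:iso})\\
Ranked, isometric&arbitrary&$O(mn)$&$O(n+m\min\{n,\log 2R\}\log n)$ (Thm~\ref{thm:gen})\\
Ranked&arbitrary&$O(m^2n^2)$&$O(mn\log n)$ (Thm~\ref{thm:gen})\\\hline
\end{tabular}
\caption{Running times. $R$ is the ratio of the largest value to the smallest positive value.}
\label{tab:results}
\end{table}

The first row is the setting of the main theorem of~\cite{NBN}. Our bound is never worse than $O(mn)$ and is better whenever $\log R=o(n)$. It is tight for $n\ge2m$ once $m$ and $R$ exceed a constant (Theorem~\ref{thm:isolb}). The second row is an improvement only when $m$ grows and $\log R=o(n/\log n)$. The third row is tight up to the logarithm for $n\ge 2m$ (Theorem~\ref{thm:genlb}).

\section{Preliminaries and Main Results}

\subsection{Definitions and Notation}
There are students $s_1,\dots,s_n$ and colleges $c_1,\dots,c_m$, with $n\ge m\ge2$. College $c_j$ has an integer capacity $b_j\ge1$, and $\sum_j b_j\ge n$. The instance is \emph{uncapacitated} if $b_j\ge n-m+1$ for all $j$. This covers the assumption $b_j=n-1$ under which FaSt is presented.

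Student $s_i$ has value $u_i(c_j)\ge0$ for $c_j$, and $c_j$ has value $v_j(s_i)\ge0$ for $s_i$. A college values a set of students additively, and we write $v_j(a,x)=\sum_{a<i\le x}v_j(s_i)$. The valuations are \emph{ranked} if
\[
u_i(c_1)<\dots<u_i(c_m)\quad\text{and}\quad v_j(s_1)<\dots<v_j(s_n)\qquad\text{for all }i,j.
\]
Thus we number agents \emph{from worst to best}, the reverse of~\cite{NBN}. The valuations are \emph{isometric} if $u_i(c_j)=v_j(s_i)$ for all $i,j$. We then denote this number by $V_{ij}$, and $R$ is the largest entry of $V$ divided by its smallest positive entry.

\begin{definition}[Complete Stable Matching]
A matching that respects the capacities is \emph{complete} if every student has one college and every college has at least one student. It is \emph{stable} if no student prefers another college which in turn prefers her to one of its students.
\end{definition}

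\begin{definition}[Optimal Matching]
The \emph{leximin tuple} of a matching lists the values of all $n+m$ agents in non-decreasing order. A complete stable matching is \emph{optimal} if its tuple is lexicographically greatest among complete stable matchings.
\end{definition}

FaSt and FaSt-Gen also search among complete matchings. If all values are positive, the complete matchings are exactly those in which nobody has value zero. An optimal matching is then leximin optimal among all stable matchings.

Algorithms have random access to the input, and adding, subtracting or comparing values takes unit time.

\paragraph{Costs.} We use the standard device of writing a leximin objective as a sum (see~\cite{BR}). Introduce a symbol $\sy z$ for each real $z$, and consider finite integer combinations of symbols. The \emph{leading term} of a non-zero combination is its non-zero term with the smallest $z$. A combination is positive if its leading coefficient is positive. This defines a total order compatible with addition, in which $\sy z>\sy{z'}$ for $z<z'$.

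The \emph{cost} of a list of values is the sum of their symbols. Of two sorted lists of equal length, the lexicographically greater one has the smaller cost. In particular, values common to both lists can be ignored when comparing them.

\subsection{Related Work}
\subsubsection*{Fairness in Matching Problems}
The model and the bounds that we improve are from~\cite{NBN}, and we know of no faster algorithms for ranked instances. Faenza, Foussoul and He~\cite{FFH} answered a different question from that paper, giving a polynomial algorithm for strict preferences and any fixed number of colleges. In our algorithms the number of colleges is unrestricted. Lexicographic and institutional objectives over classical stable matchings are studied in~\cite{FFK,CS}.

\subsubsection*{Allocation on a Path}
Bil\`o et al.~\cite{Bilo} compute leximin connected allocations for identical valuations by an $O(m^2n^2)$ dynamic program. Kawase, Roy and Sanpui~\cite{KRS} treat egalitarian and other objectives when the order of the agents is fixed. In those problems, the items do not count as agents.

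The candidate list in Meld is the technique of Hirschberg and Larmore~\cite{HL} and Galil and Giancarlo~\cite{GG} for Monge recurrences. Bein et al.~\cite{BBLP} extend Monge methods to ordered semigroups. Such bounds count an operation on costs as one step, whereas our costs can have $n+m$ terms. Our addition is the representation that avoids paying for this length.

\subsection{Overview of Main Results}
We start from the following characterization, stated here for complete matchings.

\begin{lemma}[{\cite[Lemma 1]{NBN}}]\label{lem:cuts}
Under ranked valuations, the complete stable matchings correspond to the \emph{cut vectors} $0=x_0<x_1<\dots<x_m=n$ with $x_j-x_{j-1}\le b_j$. College $c_j$ receives the students $s_i$ with $x_{j-1}<i\le x_j$.
\end{lemma}

Our algorithms return the cut vector. Listing the college of every student takes a further $O(n)$ steps.

\begin{theorem}\label{thm:iso}
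On uncapacitated instances with ranked isometric valuations, Sweep (Algorithm~\ref{alg:sweep}) returns an optimal cut vector in time $O(m\min\{n,\log 2R\})$.
\end{theorem}

Compared with the bound $O(mn)$, dropping isometry costs only a logarithmic factor.

\begin{theorem}\label{thm:gen}
For ranked valuations and arbitrary capacities, Meld (Algorithm~\ref{alg:meld}) returns an optimal cut vector in time $O(m(n-m+1)\log n)$. If the valuations are also isometric, it can be run in time $O(n+m\min\{n,\log 2R\}\log n)$.
\end{theorem}

In the lower bounds, a randomized algorithm must be correct with probability at least $2/3$ on each instance of the stated class.

\begin{theorem}\label{thm:isolb}
Let $m\ge200$, $n\ge2m$ and $r\ge200$. A randomized algorithm for uncapacitated ranked isometric instances with $\log_2R\le r$ must read $\Omega(m\min\{n,r\})$ values in the worst case.
\end{theorem}

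Without isometry, a small range of values no longer allows most of the input to be skipped.

\begin{theorem}\label{thm:genlb}
(a) Let $n>m\ge3$. A randomized algorithm for ranked instances with capacities must read $\Omega(m(n-m+1))$ values in the worst case, even if all values are positive integers of size $O(n^2)$.

(b) An algebraic computation tree that solves uncapacitated ranked instances with $m=2$ has depth $\Omega(n\log n)$.
\end{theorem}

\section{Algorithmic Results}

Put $e_j=n-m+j$ and $f_j=n-\sum_{k>j}b_k$. Increasing cuts $x_1,\dots,x_j$ that respect the first $j$ capacities extend to a cut vector exactly when $f_j\le x_j\le e_j$.

\subsection{Leximin for Ranked Isometric Valuations}

In this subsection, $V$ increases strictly along rows and columns. Hence the students' values $y_1,\dots,y_n$ increase strictly in every complete stable matching. The next lemma is based on the test used by FaSt, which compares the value of a college with that of its next possible student.

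\begin{lemma}\label{lem:greedy}
An optimal cut vector satisfies the following for every $j<m$.
\begin{enumerate}
\item[(a)] If $x_{j-1}<i<x_j$ and $i\ge f_j$, then $v_j(x_{j-1},i)\le V_{i+1,j}$.
\item[(b)] If $x_j<e_j$ and $x_j-x_{j-1}<b_j$, then $v_j(x_{j-1},x_j)\ge V_{x_j+1,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (b), let $i=x_j$. In both cases put $L=v_j(x_{j-1},i)$ and keep the colleges of $s_1,\dots,s_i$ fixed. By the hypotheses, sending $s_{i+1}$ to $c_j$ and sending her to $c_{j+1}$ both extend to cut vectors.

Only the values of $s_{i+1},\dots,s_n$ and $c_j,\dots,c_m$ can vary. Their minimum is $V_{i+1,j}$ after the first choice and $\min\{L,V_{i+1,j+1}\}$ after the second. So the first choice is strictly better if $L<V_{i+1,j}$, and the second is strictly better if $L>V_{i+1,j}$.
\end{proof}

Call a cut vector \emph{greedy} if it satisfies (a) and (b). Define
\[
\psi_j(x)=\min\bigl\{e_j,\ \max\{f_j,\ x+\min\{b_j,2\}\}\bigr\},\qquad g_0=0,\qquad g_j=\psi_j(g_{j-1}),
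\]
and let $\rho=\lfloor\log_{3/2}2R\rfloor$. By induction, $g_j\ge j$.

\begin{lemma}\label{lem:band}
Every greedy cut vector satisfies $g_j\le x_j\le g_j+\rho$ for all $j<m$.
\end{lemma}
\begin{proof}
By (b), a college $c_j$ with $j<m$ has a single student only if $b_j=1$ or $x_j=e_j$. Together with $x_j\ge f_j$, this gives $x_j\ge\psi_j(x_{j-1})$.

Call $s_i$ \emph{extra} if $\psi_j(x_{j-1})<i\le x_j$ for some $j<m$. Then $i-1\ge f_j$, and $s_i$ is at least the third student of $c_j$. By (a), $y_i\ge y_{i-1}+y_{i-2}$, and therefore
\[
y_i+y_{i-1}\ge\tfrac32\,(y_{i-1}+y_{i-2}).
\]
The sums $y_i+y_{i-1}$ increase with $i$. They lie between the smallest positive entry of $V$ and twice the largest entry, so at most $\rho$ students are extra.

The function $\psi_j$ is non-decreasing and satisfies $\psi_j(x+1)\le\psi_j(x)+1$. By induction, $x_j-g_j$ lies between $0$ and the number of extra students in $c_1,\dots,c_j$.
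\end{proof}

\subsubsection*{Sweep: An Algorithm for Uncapacitated Instances}

Now let the instance be uncapacitated. Then $f_j\le j$ for $j<m$, so the conditions involving $f_j$ and $b_j$ in Lemma~\ref{lem:greedy} follow from the other hypotheses. The greedy cut vectors are therefore generated as follows. Assign $s_1$ to $c_1$. Suppose that the last student assigned is $s_i$ with $i<n$, that she is at $c_j$, and that $c_j$ has value $L$ so far. There are two moves.
\begin{itemize}
\item \emph{Stay} assigns $s_{i+1}$ to $c_j$. It is allowed if $j=m$, or if $i<e_j$ and $L\le V_{i+1,j}$.
\item \emph{Advance} assigns $s_{i+1}$ to $c_{j+1}$. It is allowed if $j<m$ and either $i=e_j$ or $L\ge V_{i+1,j}$.
\end{itemize}
At least one move is always allowed.

A partial assignment $P$ generated in this way is a \emph{prefix}. Its \emph{tip} is the cell $(i,j)$, its \emph{load} is $L(P)=L$, and its \emph{children} are the results of the allowed moves. Its \emph{type} is \emph{fresh} if $c_j$ holds one student and \emph{established} otherwise. Let $S(P)$ be the sorted list of the values of $s_1,\dots,s_i$ and $c_1,\dots,c_{j-1}$. These values are final.

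\begin{observation}\label{obs:load}
If $P$ is established, then $L(P)$ is at least every entry of $S(P)$.
\end{observation}
\begin{proof}
The load is at least $y_i$, the largest student value so far. By the rule for staying, an earlier college whose last student has value $y$ has value at most $2y$. College $c_j$ holds two students of value greater than $y$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $P$ and $Q$ have the same tip and type, and let $(S(P),L(P))\ge(S(Q),L(Q))$ lexicographically. If $Q$ extends to an optimal matching, then so does $P$.
\end{lemma}
\begin{proof}
Extend $P$ by assigning the remaining students as in the optimal extension of $Q$. This is feasible because no capacity binds. The two loads grow by the same $\delta\ge0$, and all other new values agree.

If the prefixes are fresh, their loads are equal, and the claim follows from $S(P)\ge S(Q)$. If they are established, the lists $(S(P),L(P)+\delta)$ and $(S(Q),L(Q)+\delta)$ are sorted by Observation~\ref{obs:load}, and the first is at least the second.
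\end{proof}

Split $S(P)$ into its \emph{head}, the entries at most $V_{ij}$, and its \emph{backlog}, the remaining entries. Every agent not counted in $S(P)$ will receive at least $V_{ij}$. Hence the head is an initial segment of the leximin tuple of every extension of $P$. We compare heads in dictionary order, in which a list is greater than its proper initial segments.

\begin{algo}[Sweep]\label{alg:sweep}\leavevmode
\begin{enumerate}
\item Let $\mathcal P$ consist of the prefix with tip $(1,1)$, and let $Z$ be its head.
\item Until all students are assigned, or $\mathcal P$ is a single prefix with its tip in column $m$, repeat:
\begin{enumerate}
\item Replace the members of $\mathcal P$ by their children.
\item Replace $Z$ by the greatest list among $Z$ and the heads of the children. Delete every child whose head is not an initial segment of $Z$.
\item For each tip and type, keep just one child, with greatest $(S,L)$.
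\end{enumerate}
\item Complete the remaining prefixes (at most two) by assigning any remaining students to $c_m$. Return the best cut vector.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\textbf{Correctness:} The list $Z$ is always the head of some prefix, so it begins the tuple of some complete stable matching. A head deleted in Step 2(b) is smaller than $Z$ at their first difference, so its prefix has no optimal extension. By Lemmas~\ref{lem:greedy} and~\ref{lem:dom}, Steps 2(a) and 2(c) also retain a prefix with an optimal extension. In Step 3 every tip is in column $m$, so each remaining prefix has a unique extension.

\textbf{Number of prefixes:} Let $w=\min\{n,\rho+2\}$. Since $f_j\le j\le g_{j-1}+1$, we have $g_j\le g_{j-1}+2$ for $j<m$. By Lemma~\ref{lem:band}, a tip $(i,j)$ with $j<m$ satisfies $g_{j-1}<i\le g_j+\rho$. A tip $(i,m)$ satisfies $i>g_{m-1}$. If row $g_{m-1}+\rho+2$ is reached, all prefixes there are established and in column $m$, so one survives and the loop stops.

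Thus each column contains at most $w$ tips that are visited. A tip has at most two survivors, and each has at most two children. So $O(mw)$ prefixes are created.

\textbf{Time Complexity:} We keep $Z$ in an array. A member of $\mathcal P$ stores its tip, type, load, a pointer to its parent, and its backlog as a linked list. Its head is $Z[1..h]$, and only the length $h$ is stored.

\emph{Step 2(a).} On an advance, insert the load into the backlog: at the front if the parent is fresh, and at the back otherwise. The list stays sorted by Observation~\ref{obs:load}. For either move, let $y$ be the value of the new student. Remove the backlog entries that are at most $y$, and let $\sigma$ consist of these entries followed by $y$. The head of the child is $Z[1..h]$ followed by $\sigma$.

An only child takes over its parent's list. Two children occur only if $L=V_{i+1,j}>V_{ij}$. The parent is then established, and by Observation~\ref{obs:load} both children have empty backlogs. So each backlog entry belongs to one prefix at a time and is copied into at most two lists $\sigma$. Each child creates at most one entry. The total work, and the total length of the lists $\sigma$, is therefore $O(mw)$.

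\emph{Step 2(b).} Process the children in turn, each given by its pair $(h,\sigma)$. Let $d$ be the first position of $Z$ overwritten so far in this round, initially $\infty$. If $h\ge d$, the child's head agrees with $Z$ before position $d$ and is smaller there, so we skip it. Otherwise compare $\sigma$ with $Z$ from position $h+1$ on. If $Z$ runs out first, append the rest of $\sigma$. If $\sigma$ is larger at the first difference, replace the part of $Z$ from there on by the rest of $\sigma$, and update $d$.

A second pass keeps the children for which $h<d$ and $\sigma$ agrees with $Z$. Both passes take $O(|\sigma|)$ time per child.

\emph{Step 2(c).} An array indexed by column and type identifies the competing children. Their heads are now initial segments of $Z$. If two of these heads differ in length, the shorter belongs to the greater list $S$, because the next entry of that list exceeds the value at the tip. Otherwise we compare the backlogs, which have equal length, and then the loads. We charge this work to the deleted child and its backlog entries, which are never used again.

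\emph{Step 3.} The cuts are recovered from the parent pointers. Two prefixes remain only if row $n$ was reached. In that case $n\le mw$, and the two tuples can be compared directly in time $O(n)$.

The total time is $O(mw)=O(m\min\{n,\log 2R\})$.
\end{proof}

\subsection{General Ranked Valuations}

We now allow arbitrary ranked valuations and capacities. Suppose we are given integer intervals $X_0=\{0\},X_1,\dots,X_{m-1},X_m=\{n\}$ within $[0,n]$ such that some optimal cut vector has $x_j\in X_j$ for all $j$.

Call $a\in X_{j-1}$ \emph{admissible} for $x\in X_j$ if $1\le x-a\le b_j$. For $j=1,\dots,m$ in turn, intersect $X_j$ with $[\min X_{j-1}+1,\ \max X_{j-1}+b_j]$. This loses no cut vector, and afterwards every $x\in X_j$ has an admissible $a$.

Let $F_j(x)$ be the least cost of the values of $s_1,\dots,s_x$ and $c_1,\dots,c_j$, over cuts in these intervals that respect the capacities and have $x_j=x$. Set $F_0(0)=0$. Fix $j\geq 1$, and put
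\[
U(x)=\sum_{i\le x}\sy{u_i(c_j)},\qquad G(a)=F_{j-1}(a)-U(a).
\]
Then
\begin{equation}\label{eq:dp}
F_j(x)=U(x)+\min_{a\text{ admissible for }x}\bigl(G(a)+\sy{v_j(a,x)}\bigr).
\end{equation}
Let $\alpha_j(x)$ be the largest minimizer. For $a<a'$ in $X_{j-1}$, say that $a'$ \emph{beats} $a$ at $x\in X_j$ if $x>a'$ and either $x-a>b_j$ or
\begin{equation}\label{eq:beat}
G(a')-G(a)+\sy{v_j(a',x)}-\sy{v_j(a,x)}\le0.
\end{equation}
Let $\tau(a,a')$ be the least such $x$, or $\infty$ if there is none.

\begin{lemma}\label{lem:tau}
For $x\in X_j$, $a'$ beats $a$ at $x$ if and only if $x\ge\tau(a,a')$. Moreover, $\tau(a,\alpha_j(x))\le x$ for all $a<\alpha_j(x)$, and $\tau(\alpha_j(x),a')>x$ for all $a'>\alpha_j(x)$.
\end{lemma}
\begin{proof}
For the first claim, it suffices to show that $D(x)=\sy{v_j(a',x)}-\sy{v_j(a,x)}$ is non-increasing for $x>a'$. If $v_j(a,a')=0$, then $D$ is identically zero. Otherwise, since $v_j(s_{x+1})>0$, the number $v_j(a',x)$ is strictly the smallest of the four arguments in $D(x)-D(x+1)$. Its coefficient is $+1$, so $D(x)>D(x+1)$.

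An index $a<\alpha_j(x)$ either violates the capacity or is no better in~\eqref{eq:dp}, so $\alpha_j(x)$ beats it at $x$. An index $a'>\alpha_j(x)$ either has $a'\ge x$ or is admissible and strictly worse. Since $\alpha_j(x)$ is admissible, $a'$ does not beat it at $x$.
\end{proof}

\subsection{Meld}

\begin{algo}[Meld]\label{alg:meld}
For $j=1,\dots,m$, do the following.
\begin{enumerate}
\item Start with an empty stack, and take the elements $a\in X_{j-1}$ in increasing order. While the stack $a_1<\dots<a_k$ has $k\ge2$ and $\tau(a_k,a)\le\tau(a_{k-1},a_k)$, pop $a_k$. Then push $a$.
\item Scan $X_j$ and the final stack together. For each $x\in X_j$, record as $\alpha_j(x)$ the element $a_p$ with $\tau(a_{p-1},a_p)\le x<\tau(a_p,a_{p+1})$. Conditions involving a missing neighbour are omitted.
\end{enumerate}
Return the cuts $x_m=n$ and $x_{j-1}=\alpha_j(x_j)$ for $j=m,\dots,1$.
\end{algo}

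\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\textbf{Correctness:} By Lemma~\ref{lem:tau}, the largest minimizer for $x$ is never popped, and it satisfies the inequalities in Step 2. The values $\tau(a_p,a_{p+1})$ increase strictly along the stack, so no other element satisfies them. Hence Step 2 finds $\alpha_j(x)$, and the returned cuts attain $F_m(n)$. It also follows that $\alpha_j$ is non-decreasing.

\textbf{Representation:} We store a combination of symbols as a heap of pairs (argument, coefficient), keyed by argument. An argument may occur several times. Leftist heaps support insertion, deletion of the minimum, and melding of two heaps in logarithmic time~\cite{Tarjan}. Melding adds two combinations and consumes both heaps.

At the start of round $j$, we have a separate heap for each difference $F_{j-1}(a+1)-F_{j-1}(a)$ with $a,a+1\in X_{j-1}$. For $j=1$ there are none. Inserting $-\sy{u_{a+1}(c_j)}$ turns this heap into one for $G(a+1)-G(a)$.

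During Step 1, we keep a heap for the difference of $G$ across each pair of neighbours in the sequence $a_1,\dots,a_k,a$. When $a>\min X_{j-1}$ arrives, the top of the stack is $a-1$, so the required heap is available. When $a_k$ is popped, we meld the heaps on its two sides.

After Step 2, let $x,x+1\in X_j$, and put $a=\alpha_j(x)$ and $a'=\alpha_j(x+1)$. By~\eqref{eq:dp},
\[
F_j(x+1)-F_j(x)=G(a')-G(a)+\sy{u_{x+1}(c_j)}+\sy{v_j(a',x+1)}-\sy{v_j(a,x)}.
\]
We obtain a heap for this difference by melding the stack's heaps between $a$ and $a'$ (none if $a=a'$) and inserting three terms. Since $\alpha_j$ is non-decreasing, different $x$ use disjoint sets of heaps. So the heaps for the next round are built without any copying.

\textbf{Computing $\tau$:} We evaluate $\tau(a,a')$ only when $a$ and $a'$ become neighbours, and we then store it. From their heap, remove all pairs with the least argument, add up their coefficients, and discard the result if it is zero. Repeat until three non-zero terms have been found or the heap is empty. Then reinsert these terms, which leaves the represented combination unchanged.

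These terms determine the sign in~\eqref{eq:beat} for every $x$. If there are fewer than three, they form the whole of $G(a')-G(a)$. If there are three, the two additional symbols cancel at most two of them, so no later term can lead. With prefix sums of $v_j$, each test takes constant time. By Lemma~\ref{lem:tau}, binary search in $X_j$ then finds $\tau(a,a')$.

\textbf{Time Complexity:} Let $N=\sum_j|X_j|$. There are $O(N)$ pushes and pops, and hence $O(N)$ evaluations of $\tau$, melds and insertions, counting reinsertions. Deletions cannot outnumber insertions. All heap operations and searches thus take time $O(N\log N)$. Round $j$ needs prefix sums only between $\min X_{j-1}$ and $\max X_j$, and these ranges have total length $O(n+N)$. The running time is $O(n+N\log N)$.

In general, take $X_j=[j,e_j]$ for $0<j<m$, so that $N=O(m(n-m+1))$. For isometric valuations, Lemmas~\ref{lem:greedy} and~\ref{lem:band} allow $X_j=[g_j,\min\{e_j,g_j+\rho\}]$. These intervals can be computed in time $O(n)$, and they give $N=O(m\min\{n,\log2R\})$. In both cases $\log N=O(\log n)$.
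\end{proof}

\section{Lower Bounds under Strict Rankings}

We use the usual argument for unstructured search.

\begin{lemma}\label{lem:search}
Suppose that a class of instances contains a base instance and $N$ variants, each obtained by changing a different single input value. Suppose that the variants fall into $t\ge2$ families of equal size, and that no output is correct for variants from two different families. Then a randomized algorithm for the class reads at least $N/6$ values in the worst case.
\end{lemma}
\begin{proof}
Suppose that it reads at most $q$ values. Fix its random bits and run it on the base instance. It gives the same output on all but at most $q$ variants, and this output is correct for at most $N/t$ variants. Averaging over the random bits gives $2/3\le q/N+1/2$.
\end{proof}

\subsection*{Isometric Valuations}

We construct many prefixes that end in different parts of $V$ but produce exactly the same values. A small change in any one of them then decides the optimum.

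\begin{proof}[Proof of Theorem~\ref{thm:isolb}]
Let $K=\min\{n,r\}$, $k=\lfloor K/10\rfloor$ and $\ell=\lfloor m/10\rfloor$. Let $t=2^\kappa\ge2$ be the largest power of two not exceeding $\min\{m,K\}/100$.

A \emph{route} is a sequence of groups of numbers. It assigns consecutive students, starting with $s_1$, to consecutive colleges, starting with $c_1$, with one group for each college. The numbers prescribe the corresponding entries of $V$. The \emph{values} of a route are its numbers together with its group sums.

\textbf{Construction:} Routes are built from the following blocks.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Block&Version A&Version B\\\hline
Split&$(6,9,15,40,80)$&$(6,9),(40,80)$\\
Drift&$(6,8,16,40,80)$&$(6,10),(40,80)$\\
Repair&$(6,8),(9,11),(15,16),(21,30)$&$(6,9),(10,11),(14,16),(20,31)$\\\hline
\end{tabular}
\end{center}
Each block is multiplied by a scale $\lambda$. The scale is $m$ for the first block of a route and grows by a factor of $15$ from each block to the next.

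Start with the empty route. In stage $p=1,\dots,\kappa$, put $d=2^{\kappa-p+1}$ and replace every route by two extensions. Each extension appends one Split, then $d-1$ Drifts, then one Repair. One extension uses version A throughout the stage, and the other uses version B. This produces $t$ routes, each with $2t-2+\kappa\le3t$ blocks.

To every route, append the same \emph{final block}. With $\lambda$ the next scale and $M=2\cdot3^k\lambda$, it is
\[
(6\lambda,18\lambda,54\lambda,\dots,2\cdot3^k\lambda),\ (M+1,M+2),\ \dots,\ (M+2\ell-1,M+2\ell).
\]
A route uses at most $24t+k+2\ell<n/2\le n-m$ students and at most $12t+1+\ell<m$ colleges. So every cell $(i,j)$ on it has $j<m$ and $i<e_j$.

\textbf{All routes have the same values.} Compare the two extensions of a route, measuring in the scale of the current block. After the Split, their values differ only in a $150$ for A and a $120$ for B. In the next scale, these are $10$ and $8$. Together with a Drift they give
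\[
\{6,8,10,16,40,80,150\}\quad\text{and}\quad\{6,8,10,16,40,80,120\},
\]
so the same difference is passed on. Together with the Repair, both give
\[
\{6,8,9,10,11,14,15,16,20,21,30,31,51\}.
\]
By induction, all routes have the same multiset of values after each stage, and hence after the final block.

\textbf{The prescriptions are consistent.} Call $i+j$ the \emph{level} of the cell $(i,j)$. In either version, a Split or Drift uses six agents and a Repair uses twelve. So all routes begin a given block with the same number of agents used. Relative to this number, a Split or Drift occupies levels $2,3,4,5,6$ in version A and levels $2,3,5,6$ in version B. A Repair occupies levels $2,3,5,6,8,9,11,12$. Different blocks occupy different levels.

We claim that at the start of a stage, the numbers of colleges used by the routes are distinct and congruent modulo $2d$. This is trivial for the first stage. Consider a route that has used $j_0$ colleges. In the $q$-th block of the stage, where $q\le d$, its A-extension uses column $j_0+q$, and its B-extension uses columns $j_0+2q-1$ and $j_0+2q$. All of these lie in $(j_0,j_0+2d]$, so extensions of different routes use different columns in these blocks. The two extensions of one route share only the first two cells of the Split, where their numbers agree.

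After these $d$ blocks, the numbers of colleges used are distinct and congruent modulo $d$. The Repair adds four to each, which proves the claim for the next stage. In a Repair and in the final block, all routes have the same shape and start in different columns. Their cells on any one level are therefore distinct.

\textbf{The prescriptions extend to a ranked matrix.} Order the cells componentwise. By inspection, a prescribed entry on a higher level is strictly larger, with one exception. In a Repair, version B has a $9$ on level $3$ and version A has a $9$ on level $5$.

Suppose that these two routes have used $j_B$ and $j_A$ colleges before the Repair. The two cells are then in columns $j_B+1$ and $j_A+2$, two levels apart. They are comparable only if $0\le j_A+1-j_B\le2$. This is impossible, since $|j_A-j_B|\ge d\ge2$. So the prescribed entries increase strictly in the componentwise order.

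Let $\varepsilon=1/(2(n+m))$. For each cell without a prescription, set
\[
V_{ij}=(i+j)\varepsilon+\max\{V_{i'j'}:\ (i',j')\text{ is prescribed},\ i'\le i,\ j'\le j\}.
\]
Prescribed entries are integers and $0<(i+j)\varepsilon\le1/2$, so $V$ increases strictly along rows and columns. Its entries lie between $6m$ and $2M$. Hence $R\le3^k15^{3t}$ and $\log_2R\le 2k+12t\le r$.

\textbf{Every greedy matching begins with a route.} Inside a group, each number exceeds the sum of its predecessors, so staying is the only allowed move. The one exception is $6+9=15$ in a Split. There both moves are allowed, and they lead to versions A and B.

Consider the last cell $(i,j)$ of any group other than the first group of a B-Split. The cell $(i+1,j)$ has no prescription. Indeed, its level contains prescribed cells only when the group is the first of a B-Drift, and those cells belong to A-extensions and lie in other columns. So $V_{i+1,j}$ is at most $1/2$ plus the largest prescribed entry on the levels up to $i+j$.

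In units of $\lambda$, this largest entry is $10$ for the group sum $16$, and $80$ for the sums $120$ and $150$. For the four groups of a Repair it is $9,11,16,31$, against sums of at least $14,20,30,51$. In the final block it is the last number of the group itself. In every case the load exceeds $V_{i+1,j}$, so advancing is the only allowed move.

\textbf{The variants:} Choose a route and an entry $y$ of its final block, and increase that entry by $\varepsilon/2$. All entries of $V$ are multiples of $\varepsilon$, so the rankings and the strict inequalities above are preserved. The equalities in the Splits are unaffected, and so is $R$. Every greedy matching therefore still begins with a route.

Agents beyond the end of the route have values greater than $y$. So before the change, all greedy matchings have the same multiset of values that are at most $y$. The change removes one copy of $y$ from this multiset for the matchings on the chosen route, and does not affect the other matchings. By Lemma~\ref{lem:greedy}, every optimal matching now begins with the chosen route.

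Lemma~\ref{lem:search} applies, with one family for each route and
\[
N=t(k+2\ell)=\Omega\bigl(\min\{m,K\}\,(m+K)\bigr)=\Omega(mK).\qedhere
\]
\end{proof}

\subsection*{General Ranked Valuations}

\begin{proof}[Proof of Theorem~\ref{thm:genlb}]
(a) Let $b_1=b_m=n$, and let $b_j=1$ otherwise. A cut vector is determined by $a=x_1\in\{1,\dots,n-m+1\}$. With $\varphi(z)=z^2+1$, set $v_1(s_1)=2$, $v_1(s_i)=2i-1$ for $i\ge2$, and
\[
u_i(c_j)=\varphi(i+j-2),\qquad v_j(s_i)=\varphi(i+j-1)\ \ (1<j<m),\qquad v_m(s_i)=\varphi(n+m+i).
\]
For $j<m$, college $c_j$ receives value $\varphi(a+2j-2)$. When $a$ grows by one, this value rises to $\varphi(a+2j-1)$. At the same time $s_{a+j}$ moves from $c_{j+1}$ to $c_j$, and her value falls from $\varphi(a+2j-1)$ to $\varphi(a+2j-2)$. Hence all the leximin tuples agree except in the last entry, which is the value of $c_m$.

For any $a$ and any $1<j<m$, increase $v_j(s_{a+j-1})$ by one. This preserves the rankings and affects only the matching with $x_1=a$, which becomes the unique optimum. Lemma~\ref{lem:search} applies with $t=n-m+1$ and $N=(m-2)t$.

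(b) Ben-Or~\cite{BO} proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^k$ with $C$ connected components has depth $\Omega(\log C)-O(k)$. Deciding whether $k$ reals in $[0,k-1]$ form a permutation of $0,\dots,k-1$ therefore needs depth $\Omega(k\log k)$. We reduce this question to two instances of our problem.

Let $n\ge5$ and $k=n-3$, and call the reals $p_3,\dots,p_{n-1}$. For $\theta\in\{0,\frac12\}$, set
\[
v_1(s_i)=i/n\ \ (i\le n-2),\qquad v_1(s_{n-1})=k+\theta,\qquad v_1(s_n)=n,\qquad v_2(s_i)=3n+i.
\]
Put $T=v_1(0,n-2)<n$. The pair $(u_i(c_1),u_i(c_2))$ is $(1/n,T)$ for $i=2$, is $(T+p_i,T+p_i+1)$ for $3\le i<n$, and is $(1,2)$ for $i\in\{1,n\}$.

For $2\le a\le n-1$, the cost of $x_1=a$ minus the cost of $x_1=1$ is
\[
\sy{v_1(0,a)}-\sy T+\sum_{i=3}^{a}\bigl(\sy{T+p_i}-\sy{T+p_i+1}\bigr)+C_a .
\]
Here $C_a=\sy{v_2(a,n)}-\sy{v_2(1,n)}$ is positive, and its arguments exceed $3n$. For $a\le n-2$ we have $v_1(0,a)\le T$, so the difference is positive. The optimum is thus $x_1=1$ or $x_1=n-1$. For $a=n-1$, the difference equals $E+\sy{T+k+\theta}-\sy{T+k}+C_{n-1}$, where
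\[
E=\sy{T+k}-\sy T+\sum_{i=3}^{n-1}\bigl(\sy{T+p_i}-\sy{T+p_i+1}\bigr).
\]
We have $E=0$ exactly when the $p_i$ form a permutation, because cancellation forces $0,1,\dots,k-1$ in turn to occur among them.

If $E\ne0$, its coefficients sum to zero and its arguments are at most $T+k$. Its leading argument is then less than $T+k$, so $E$ determines the unique optimum independently of $\theta$. If $E=0$, the unique optimum is $x_1=1$ for $\theta=0$ and $x_1=n-1$ for $\theta=\frac12$. So the two answers differ exactly when the $p_i$ form a permutation.
\end{proof}

\section{Conclusion and Future Work}

For uncapacitated ranked isometric instances, an optimal cut vector can be found in time $O(m\min\{n,\log2R\})$. This is best possible when $n\ge2m$ and both $m$ and $R$ exceed a constant. For general ranked instances with capacities, we reduced the running time from $O(m^2n^2)$ to $O(mn\log n)$.

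Two logarithmic gaps remain. Our lower bounds leave room for an $O(mn+n\log n)$ algorithm for general ranked valuations. We also do not know whether the factor $\log n$ can be removed from our bound for isometric instances with capacities.

\end{document}
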